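# What a Tuning Curve Remembers: Optimal Exact Distillation for Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a smaller synthetic one, often in order to make hyperparameter tuning cheaper. Existing exact theory asks the synthetic data to reproduce every model on the regularization path. Tuning needs far less: a single scalar function, the validation loss as a function of the regularization strength. We ask how much compression is gained if only this curve must be preserved, and if the synthetic training set, the synthetic validation set and their dimension are all free. For a class of ridge-regularized generalized linear models that includes logistic and Poisson regression, we answer the question for *every* dataset. Each dataset has a *core*, which color refinement on its Gram matrix computes without any training. Two datasets have the same path exactly when their cores agree, and the same training loss curve exactly when their cores are isometric. The validation curve determines every block of the core that affects it, up to isometry and scale. This gives minimum-size exact distillations for all three tasks. We also determine exactly when a conjecture of Izzo and Zou on reparametrized paths is true. The proofs rest on an identity theorem for regularization paths, which we derive from the Ax–Schanuel theorem.

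## 1 Introduction

Selecting a hyperparameter means fitting the same data many times. Dataset distillation (DD) [15] offers to pay for the size of the data only once: build a small synthetic dataset, run the search on it, and carry the result back to the real problem.

Izzo and Zou [8] formalized this use of DD as *hyperparameter distillation*, in which the synthetic and real data must yield the same model at every ridge strength. They showed that $d$ points suffice for linear regression in $d$ dimensions, and argued that no compression is possible for logistic regression.

The models fitted during a search, however, are usually thrown away, and only their scores are used. This suggests a way around the impossibility. We could synthesize both a training set and a validation set, in any dimension we like, and ask only that they produce the right validation loss at each ridge strength. The target is then one real function rather than a curve in $\mathbb{R}^d$, and the synthetic models need bear no resemblance to the real ones. *Is the tuning curve easier to distill than the models?*

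To answer this, we identify exactly what information the path and the tuning curve contain. Our main theorems make no genericity assumptions, which matters because the compressible datasets are non-generic. We obtain the following results.

- We show that two datasets have the same regularization path if and only if they have equivalent *cores*. The core is a minimum-size hyperparameter distillation, and color refinement computes it in polynomially many arithmetic operations. This corrects and completes the impossibility result of [8].
- For logistic regression, we show that changing the ridge strength on the synthetic data gives no further compression unless the path is straight. This settles a conjecture of [8].
- We classify all training and validation sets with a given validation curve. The only training points saved beyond the core are blocks orthogonal to the validation set and to the rest of the core. For almost all data with at least $d$ training points, the curve determines every training and validation feature, up to order, signs and a common similarity.

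## 2 Related Work

Guarantees for DD have mostly concerned a single model trained with the square loss [12, 9, 3]. Our starting point is [8], which considers the whole ridge path. The closest objective to ours is that of Ding et al. [5], who learn a synthetic validation set intended to preserve the *ranking* of hyperparameters. We preserve the validation loss itself and determine the smallest size at which this is possible.

Lossless compression by color refinement was developed for linear programs in [7] and for quadratic programs in [11]. Zhu and Chen [16] recently extended it to convex empirical risk minimization, including logistic and kernel logistic regression, and proved that it compresses at least as much as permutation symmetry does. Our construction of the core is a signed variant of their idea, for models without an intercept. Our contribution is the converse: no synthetic dataset does better, even if it only has to match the training loss curve. Color refinement has well-known characterizations through fractional isomorphism [13] and tree homomorphism counts [6, 4]. Corollary 6 adds an analytic one.

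Our main tool is Ax's theorem [2], which has recently been applied to the modes of Gaussian mixtures [1] and to attention networks [10]. We also use a variant of the classical linear independence of $\tanh$ units [14].

## 3 Notation & Formal Problem Statement

A dataset is a finite list $\mathcal{D}=\{(x_i,y_i,w_i)\}_{i=1}^n$ with features $x_i\in\mathbb{R}^d$, labels $y_i\in\mathbb{R}$ and weights $w_i>0$. It is *unweighted* if all $w_i=1/n$. Allowing weights and real labels only strengthens our lower bounds. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and mark objects belonging to synthetic data with a tilde.

We fix a canonical generalized linear model (GLM) whose cumulant function $b:\mathbb{R}\to\mathbb{R}$ satisfies the following standing assumption:

$$b''>0,\qquad b'(u)\text{ is a rational function of }e^u.$$

This covers logistic regression, $b(u)=\log(1+e^u)$, and Poisson regression, $b(u)=e^u$. It also covers every nondegenerate family supported on finitely many integers. It excludes linear regression.

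Put $\ell(u)=b(u)-b(0)-b'(0)u$ and $\tau=\ell'$. The negative log-likelihood, shifted to vanish at $\theta=0$, is

$$\mathcal{L}_{\mathcal D}(\theta)=\sum_i w_i\,\ell(x_i\cdot\theta)-c_{\mathcal D}\cdot\theta,\qquad c_{\mathcal D}=\sum_i w_i\,(y_i-b'(0))\,x_i .$$

We drop subscripts when the dataset is clear. For $\lambda>0$, let $\theta^\lambda=\theta^\lambda(\mathcal D)$ minimize $\mathcal L(\theta)+\lambda\|\theta\|^2$. It is the unique solution of

$$2\lambda\theta^\lambda=-\nabla\mathcal L(\theta^\lambda)=c-\sum_i w_i\,\tau(x_i\cdot\theta^\lambda)\,x_i. \tag{1}$$

The *path* $\lambda\mapsto\theta^\lambda$ is real-analytic by the implicit function theorem. Since $\ell\ge0$, we have $\|\theta^\lambda\|\le\|c\|/\lambda$.

The first task is that of [8]. We omit $\lambda=0$, where a minimizer need not exist.

**Definition 1.** *A dataset $\tilde{\mathcal D}$ is a* hyperparameter distillation (HD) *of $\mathcal D$ if $\theta^\lambda(\tilde{\mathcal D})=\theta^\lambda(\mathcal D)$ for all $\lambda>0$.*

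The second task keeps only the scores on a validation set $\mathcal E$.

**Definition 2.** *Let $\mathcal D,\mathcal E$ be datasets in $\mathbb{R}^d$. A pair $(\tilde{\mathcal D},\tilde{\mathcal E})$ of datasets in any $\mathbb{R}^{\tilde d}$ is a* tuning distillation (TD) *of $(\mathcal D,\mathcal E)$ if*

$$\mathcal L_{\tilde{\mathcal E}}\big(\theta^\lambda(\tilde{\mathcal D})\big)=\mathcal L_{\mathcal E}\big(\theta^\lambda(\mathcal D)\big)\quad\text{for all }\lambda>0.$$

By analyticity, it is equivalent to impose either condition on an arbitrarily short interval. Allowing an additive constant in Definition 2 also changes nothing, since both sides vanish as $\lambda\to\infty$.

We call the GLM *symmetric* if $\ell$ is even. Logistic regression is symmetric and Poisson regression is not. In a symmetric GLM, *flipping* a point from $(x,y)$ to $(-x,2b'(0)-y)$ leaves the loss unchanged. The phrase "up to sign" refers to such flips. In a non-symmetric GLM it should be ignored, and all signs are $+1$.

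Two datasets are *equivalent*, written $\mathcal D\simeq\mathcal D'$, if $\mathcal L_{\mathcal D}=\mathcal L_{\mathcal D'}$. By Lemma 7 in the appendix, this means that $c_{\mathcal D}=c_{\mathcal D'}$ and that each nonzero feature, up to sign, has the same total weight in both.

## 4 Theoretical Results

### 4.1 Hyperparameter Distillation

We first determine the cost of preserving the models (Theorems 1 and 2), and then allow the ridge strength to be changed (Theorem 3). Proofs are in the appendices.

Theorem 4 of [8] asserts that any HD of a logistic regression dataset with $n$ distinct features has at least $n$ points. This needs a further hypothesis. Take an unweighted dataset and replace each feature $x$ by $(x,1)$ and $(x,-1)$, keeping the label. By symmetry the last coordinate of $\theta^\lambda$ is zero, so the points $(x,0)$ form an HD of half the size.

The proof in [8] extends an identity from the path to all of $\mathbb{R}^d$, but a nonzero analytic function of several variables can vanish on a curve. We prove that identities of the relevant kind do extend to the linear span of the path (Lemma 8),

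$$V=\operatorname{span}\{\theta^\lambda:\lambda>0\}.$$

For a subspace $U$, the *restriction* $\mathcal D|U$ is formed in three steps. Project all features onto $U$ and discard those that become zero. Flip points so that features equal up to sign become equal. Merge points with equal features, adding their weights and taking the weighted mean of their labels. The result satisfies $\mathcal L_{\mathcal D|U}=\mathcal L_{\mathcal D}\circ\Pi_U$. We define

$$\operatorname{core}(\mathcal D)=\mathcal D|V.$$

**Theorem 1.** *A dataset $\tilde{\mathcal D}$ is an HD of $\mathcal D$ if and only if $\operatorname{core}(\tilde{\mathcal D})\simeq\operatorname{core}(\mathcal D)$. In particular, $\operatorname{core}(\mathcal D)$ is an HD of minimum size.*

The theorem also solves the unweighted problem. Suppose $\mathcal D$ is unweighted and its core points come from groups of $n_1,\dots,n_\nu$ original points. If an unweighted HD has size $k$, every $n_a/n$ must be a multiple of $1/k$. The minimum size is therefore $n/\gcd(n,n_1,\dots,n_\nu)$, attained by repeating core points and padding with zero features.

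The core is defined through infinitely many trained models, but it can be found without training any. Start with $U_0=\operatorname{span}(c)$. Given $U_t$, consider the classes $C$ of indices that are merged in $\mathcal D|U_t$, so that $\Pi_{U_t}x_i=s_ip_C$ for $i\in C$, with signs $s_i$. Set

$$S_C=\sum_{i\in C}w_is_ix_i,\qquad U_{t+1}=U_t+\operatorname{span}\{S_C\}_C. \tag{2}$$

**Theorem 2.** *The subspaces $U_t$ stabilize at $V$ after at most $\min(n,d)$ steps.*

Procedure (2) is color refinement on the Gram matrix, with signs. Point $j$ starts with the color $x_j\cdot c$. In each round it appends the sums $\sum_{i\in C}w_is_i\,x_j\cdot x_i$ over the current classes, and colors are compared up to sign.

Izzo and Zou conjectured that logistic regression remains incompressible when the ridge strengths of the two datasets may correspond in an arbitrary way. The answer depends on whether the path bends.

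**Theorem 3.** *Consider logistic regression with $\dim V\ge2$. Suppose that for each $\lambda$ in an open interval there is some $\varphi(\lambda)>0$ with $\theta^{\varphi(\lambda)}(\tilde{\mathcal D})=\theta^\lambda(\mathcal D)$. Then $\varphi(\lambda)=\kappa\lambda$ for a constant $\kappa>0$, and dividing the weights of $\tilde{\mathcal D}$ by $\kappa$ gives an HD of $\mathcal D$. Hence $|\tilde{\mathcal D}|\ge|\operatorname{core}(\mathcal D)|$.*

*If instead $\dim V=1$, the path of $\mathcal D$ is contained in the path of a one-point dataset.*

For $n\ge2$, and with weighted distillations allowed, the conjecture thus holds exactly when the core has $n$ points and the path is not straight.

Theorem 3 does not extend to Poisson regression. With zero labels and unit weights, the Poisson loss is $F(\theta)=\sum_ie^{x_i\cdot\theta}$ up to a constant. Likewise $F^2$ is the loss of the dataset with features $x_i+x_j$, whose core generically has $n(n+1)/2$ points. Since $\nabla F^2=2F\nabla F$, its path lies on the path of the original $n$ points.

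### 4.2 Tuning Distillation

We now turn to our main question. There are three simple ways to alter a pair $(\mathcal D,\mathcal E)$ without changing its tuning curve, and Theorem 4 shows that up to equivalence there are no others.

The first is to discard what the validation set cannot see. Join two features of $\operatorname{core}(\mathcal D)$ if their inner product is nonzero, and call the connected components *blocks*. The spans of the blocks are mutually orthogonal and sum to $V$. A block is *visible* if some feature of $\mathcal E$ is not orthogonal to its span. Let $V_*$ be the span of the visible blocks. The *visible core* of the pair is

$$(\mathcal D_*,\mathcal E_*)=(\mathcal D|V_*,\ \mathcal E|V_*).$$

The second is to *rescale a block* of the visible core by some $\alpha>0$. This multiplies by $\alpha$ the component of every training and validation feature in the span of the block, and divides the training weights of the block by $\alpha^2$.

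The third is to apply one linear isometry to all features.

**Theorem 4.** *A pair $(\tilde{\mathcal D},\tilde{\mathcal E})$ is a TD of $(\mathcal D,\mathcal E)$ if and only if its visible core is obtained, up to equivalence, from $(\mathcal D_*,\mathcal E_*)$ by rescaling blocks and applying a linear isometry $V_*\to\tilde V_*$. In particular, every TD satisfies*

$$|\tilde{\mathcal D}|\ge|\mathcal D_*|,\qquad|\tilde{\mathcal E}|\ge|\mathcal E_*|,\qquad\tilde d\ge\dim V_*,$$

*and the visible core, regarded as a pair of datasets in $V_*$, attains all three bounds.*

Whenever all blocks are visible, the scalar curve therefore needs exactly as many training points as the entire path. For typical data nothing can be removed.

**Corollary 5.** *Fix the labels and weights of $\mathcal D$ and of a nonempty $\mathcal E$, with $|\mathcal D|\ge d$ and some training label different from $b'(0)$. For Lebesgue-almost all features, every TD has at least $|\mathcal D|$ training points and $|\mathcal E|$ validation points. If it has exactly these sizes, then its features are, up to order and sign, the images of the original features under one scalar multiple of an isometry.*

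Linear regression behaves very differently. There, applying Theorem 3 of [8] to each of $\mathcal D$ and $\mathcal E$ gives a TD with $d$ training points and $d$ validation points.

Taking $\mathcal E=\mathcal D$ removes both the invisible blocks and the freedom to rescale. The resulting statement has a consequence for graphs. For a simple graph $\Gamma$ on $n$ vertices with adjacency matrix $M$, let $\mathcal D_\Gamma$ be a logistic regression dataset with Gram matrix $M+nI$ and all labels and weights equal to $1$.

**Corollary 6.** *For datasets $\mathcal D$ and $\tilde{\mathcal D}$ in any dimensions, the following are equivalent.*

1. *The training losses $\mathcal L_{\mathcal D}(\theta^\lambda)$ and $\mathcal L_{\tilde{\mathcal D}}(\tilde\theta^\lambda)$ agree for all $\lambda>0$.*
2. *The norms $\|\theta^\lambda\|$ and $\|\tilde\theta^\lambda\|$ agree for all $\lambda>0$.*
3. *A linear isometry $V\to\tilde V$ carries $\operatorname{core}(\mathcal D)$ to a dataset equivalent to $\operatorname{core}(\tilde{\mathcal D})$.*

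*In particular, two graphs $\Gamma,\Gamma'$ on $n$ vertices are indistinguishable by color refinement if and only if $\mathcal D_\Gamma$ and $\mathcal D_{\Gamma'}$ have the same training loss curve.*

Convexity alone cannot explain these results. The function $t\mapsto\min_{\|\theta\|\le t}\mathcal L(\theta)$ is a one-dimensional convex loss on $[0,\infty)$ with the same training loss curve as $\mathcal L$. Corollary 6 shows that no finite dataset for the GLM realizes it when $\dim V\ge2$.

## 5 Discussion

We asked whether distilling a tuning curve is cheaper than distilling the models behind it. For logistic and Poisson regression it is not, apart from blocks of the data that never influence the curve. The path and the training loss curve both record precisely the color refinement quotient of the data, and the validation curve records its visible part. A simple combinatorial procedure is therefore optimal among all exact distillation methods, on every input.

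**Limitations & Future Work** Our theorems concern exact agreement on an interval of ridge strengths. They give no stability estimate, so they do not rule out small approximate distillations, and they do not yield a practical reconstruction attack. They also do not apply to the weaker goal of preserving only the ranking of the hyperparameters.

The proofs use (1) to express the model rationally in terms of $\lambda$ and finitely many exponentials. This step is unavailable as stated for the lasso, for an unpenalized intercept, and for GLMs outside our standing assumption. It would be interesting to know for exactly which losses and penalties color refinement is optimal.

## References

[1] Carlos Améndola and Jose Israel Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. *arXiv:2608.28558*, 2026.

[2] James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

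[3] Yilan Chen, Wei Huang, and Tsui-Wei Weng. Provable and efficient dataset distillation for kernel ridge regression. In *NeurIPS*, 2024.

[4] Holger Dell, Martin Grohe, and Gaurav Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.

[5] Mucong Ding, Yuancheng Xu, Tahseen Rabbani, Xiaoyu Liu, Brian Gravelle, Teresa Ranadive, Tai-Ching Tuan, and Furong Huang. Calibrated dataset condensation for faster hyperparameter search. *arXiv:2405.17535*, 2024.

[6] Zdeněk Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4):330–342, 2010.

[7] Martin Grohe, Kristian Kersting, Martin Mladenov, and Erkal Selman. Dimension reduction via colour refinement. In *ESA*, 2014.

[8] Zachary Izzo and James Zou. A theoretical study of dataset distillation. In *Mathematics of Modern Machine Learning Workshop at NeurIPS*, 2023.

[9] Alaa Maalouf, Murad Tukan, Noel Loo, Ramin Hasani, Mathias Lechner, and Daniela Rus. On the size and approximation error of distilled datasets. In *NeurIPS*, 2023.

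[10] Sibylle Marcotte and Joan Bruna. Universal interpolation for deep residual self-attention networks. *arXiv:2610.01981*, 2026.

[11] Martin Mladenov, Leonard Kleinhans, and Kristian Kersting. Lifted inference for convex quadratic programs. In *AAAI*, 2017.

[12] Timothy Nguyen, Zhourong Chen, and Jaehoon Lee. Dataset meta-learning from kernel ridge-regression. In *ICLR*, 2021.

[13] Motakuri Ramana, Edward Scheinerman, and Daniel Ullman. Fractional isomorphism of graphs. *Discrete Mathematics*, 132:247–265, 1994.

[14] Héctor Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5(4):589–593, 1992.

[15] Tongzhou Wang, Jun-Yan Zhu, Antonio Torralba, and Alexei Efros. Dataset distillation. *arXiv:1811.10959*, 2018.

[16] Bryan Zhu and Ziang Chen. Exact instance compression for convex empirical risk minimization via color refinement. *arXiv:2602.00437*, 2026.

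## A Proofs Deferred from Section 4.1

**Lemma 7.** *Let $f_1,\dots,f_N$ be nonzero linear forms on a real vector space, distinct up to sign. Then the functions $\tau\circ f_j$ are linearly independent modulo constants, and the functions $\ell\circ f_j$ are linearly independent modulo affine functions.*

*Proof.* Choose a vector $\xi$ such that the numbers $a_j=f_j(\xi)$ are nonzero and distinct up to sign. Restrict to the line $t\xi$, and differentiate once in the case of $\ell$. It then suffices to show that $\sum_j\alpha_j\tau(a_jt)$ is constant only if all $\alpha_j=0$. Write $\tau(u)=\sum_{k\ge1}\tau_ku^k$ near $0$. Constancy gives $\sum_j\alpha_ja_j^k=0$ whenever $\tau_k\ne0$.

The odd and even parts of $\tau$ vanish at $0$ and are rational in $e^u$, hence $2\pi i$-periodic. Each is therefore either zero or not a polynomial. The odd part is nonzero because $\tau'(0)>0$, so $\tau_k\neq0$ for infinitely many odd $k$. If the GLM is not symmetric, the same holds for infinitely many even $k$.

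Suppose some $\alpha_j\ne0$, and let $a$ be the largest $|a_j|$ with a nonzero coefficient. Let $\alpha_\pm$ be the coefficients attached to $\pm a$, taken to be zero if absent. Dividing by $a^k$ and letting $k\to\infty$ through odd values with $\tau_k\ne0$ gives $\alpha_+=\alpha_-$. In the symmetric case one of the two is absent. Otherwise, even values of $k$ give $\alpha_+=-\alpha_-$. In both cases $\alpha_\pm=0$, a contradiction. □

We use the following case of [2, Theorem 3]. All fields below lie in the fraction field of the complex-valued real-analytic functions on $(0,\infty)$.

**Ax's theorem.** *Let $u_1,\dots,u_r$, with $r\ge1$, be complex-valued real-analytic functions on $(0,\infty)$ that are linearly independent over $\mathbb{Q}$ modulo constants. Then $\mathbb{C}(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb{C}$.*

Fix a dataset whose path spans $V$. An *exponential sum* is a finite complex linear combination of functions $e^{z\cdot\theta}$ on $V$, with exponents $z\in V$. Let $\mathcal R$ be the ring of quotients $P/Q$ of exponential sums in which $Q$ has no zero on $V$. Call a function on $V$ *tame* if it has the form

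$$F=f+\sum_j\alpha_jh_j,$$

where the sum is finite, $f\in\mathcal R$, $\alpha_j\in\mathbb{C}$, and each $h_j:V\to\mathbb{C}$ is real-analytic with $e^{h_j}\in\mathcal R$.

For any $z\in\mathbb{R}^d$, the restriction of $\tau(z\cdot\theta)$ to $V$ lies in $\mathcal R$, since $z$ may be replaced by $\Pi_Vz$. Writing $\tau(u)=R(e^u)$ and integrating $R(t)/t$ by partial fractions gives

$$\ell(u)=R_0(e^u)+\sum_k\gamma_k\log(e^u-\zeta_k),$$

where $R_0$ is rational, and neither its poles nor the $\zeta_k$ lie in $(0,\infty)$. Linear forms are also tame. So for *any* dataset in $\mathbb{R}^d$, the restriction of its loss to $V$ is tame, and the coordinates of its gradient restrict to elements of $\mathcal R$.

**Lemma 8 (identity theorem for the path).** *If a tame function $F$ satisfies $F(\theta^\lambda)=0$ on an open interval of $\lambda$, then $F=0$ on $V$.*

*Proof.* By analyticity, $F(\theta^\lambda)=0$ for all $\lambda>0$. We may assume $V\neq\{0\}$. For a function $g$ on $V$, write $\bar g(\lambda)=g(\theta^\lambda)$.

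Let $F=f+\sum_j\alpha_jh_j$ as above. Let $\Lambda\subset V$ be the additive group generated by the $\Pi_Vx_i$ and all exponents occurring in $f$ and in the $e^{h_j}$. It is finitely generated and torsion-free. It is nonzero because $V\subseteq\operatorname{span}\{x_i\}$ by (1). Choose a $\mathbb{Z}$-basis $v_1,\dots,v_r$ of $\Lambda$ and set

$$u_k=v_k\cdot\theta^\lambda,\qquad K_0=\mathbb{C}(e^{u_1},\dots,e^{u_r}),\qquad K=K_0(\lambda).$$

*Step 1: exponentials.* Suppose $\sum_kq_ku_k$ is constant, with $q_k\in\mathbb{Q}$. The constant is zero because $\theta^\lambda\to0$. Then $\sum_kq_kv_k$ lies in $V$ and is orthogonal to $V$, so all $q_k=0$. Hence Ax's theorem applies to $u_1,\dots,u_r$.

By (1), every coordinate of $\theta^\lambda$ lies in $K$, and so every $u_k$ does. Thus $K$ has transcendence degree at least $r+1$. Since it has $r+1$ generators,

$$\lambda,\ e^{u_1},\dots,e^{u_r}\ \text{ are algebraically independent over }\mathbb{C}. \tag{3}$$

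A nonzero exponential sum with exponents in $\Lambda$ restricts to a nonzero Laurent polynomial in the $e^{u_k}$. By (3), it does not vanish identically on the path. The same argument applies after adding any finite subset of $V$ to the generators of $\Lambda$, so the lemma holds for every element of $\mathcal R$.

*Step 2: logarithms.* After renumbering, let $h_1,\dots,h_s$ be a maximal subfamily such that $v_1\cdot\theta,\dots,v_r\cdot\theta,h_1,\dots,h_s$ are $\mathbb{Q}$-linearly independent modulo constants as functions on $V$. Expressing the other $h_j$ through these, and absorbing a constant into $f$, we get

$$F=f+a\cdot\theta+\sum_{j\le s}\beta_jh_j,\qquad a\in\mathbb{C}^d,\quad\beta_j\in\mathbb{C}.$$

These $r+s$ functions remain independent modulo constants on the path. Indeed, suppose an integer combination $h$ of them equals a constant $\gamma$ there. Then $e^h-e^\gamma\in\mathcal R$ vanishes on the path, and hence on $V$ by Step 1. By continuity $h$ is constant on $V$, so the combination is trivial.

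Apply Ax's theorem to $u_1,\dots,u_r,\bar h_1,\dots,\bar h_s$. These functions and their exponentials lie in $K(\bar h_1,\dots,\bar h_s)$, which therefore has transcendence degree at least $r+s+1$. Hence the $\bar h_j$ are algebraically independent over $K$. Since $\bar F=0$ and $\bar f+a\cdot\theta^\lambda\in K$, all $\beta_j=0$.

*Step 3: the linear term.* Now (1) gives $2\lambda\bar f=a\cdot\nabla\mathcal L(\theta^\lambda)$. Both $\bar f$ and the right side lie in $K_0$, while $\lambda\notin K_0$ by (3). So $\bar f=0$, and $f=0$ by Step 1. Finally, $a\cdot\theta$ vanishes on the path, and hence on its span. □

If $z\perp V$, then $z\cdot\nabla\mathcal L$ vanishes on the path by (1). Lemma 8 therefore gives the invariance

$$\nabla\mathcal L(V)\subseteq V. \tag{4}$$

*Proof of Theorem 1.* The regularized objective of the core is $\mathcal L(\Pi_V\theta)+\lambda\|\theta\|^2$. Its minimizer lies in $V$, where it agrees with the original objective. Since $\theta^\lambda\in V$, the core has the same path as $\mathcal D$. Datasets with equivalent cores thus have the same path.

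Conversely, suppose the paths agree. Then $\tilde V=V$, and $\nabla\tilde{\mathcal L}-\nabla\mathcal L$ vanishes on the path by (1). By Lemma 8 it vanishes on $V$. Both losses are zero at the origin, so they agree on $V$, and the cores are equivalent. The features of a core are nonzero and distinct up to sign, so equivalent cores have the same size by Lemma 7. Thus $|\tilde{\mathcal D}|\ge|\operatorname{core}(\tilde{\mathcal D})|=|\operatorname{core}(\mathcal D)|$. □

*Proof of Theorem 2.* We have $c=\lim_{\lambda\to\infty}2\lambda\theta^\lambda\in V$, so $U_0\subseteq V$. For $\theta\in U_t$,

$$\nabla\mathcal L(\theta)=\sum_C\tau(p_C\cdot\theta)\,S_C-c. \tag{5}$$

Suppose $U_t\subseteq V$ and $z\perp V$. By (4) and (5), $\sum_C(z\cdot S_C)\,\tau(p_C\cdot\theta)=0$ on $U_t$. Lemma 7 gives $z\cdot S_C=0$ for every $C$, so $U_{t+1}\subseteq V$.

Since $\dim V\le\min(n,d)$, we reach $U_{t+1}=U_t$ within the stated number of steps. At that point (5) shows that $\nabla\mathcal L(U_t)\subseteq U_t$. Minimize the regularized objective over $U_t$. Its gradient at the minimizer lies in $U_t$ and is orthogonal to $U_t$, so it vanishes. Hence $\theta^\lambda\in U_t$ for every $\lambda$, and $U_t=V$. □

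*Proof of Theorem 3.* Since $V\ne\{0\}$, we have $c\ne0$, and so $\theta^\lambda\neq0$ for all $\lambda$. Write $\nabla\mathcal L=T-c$ and $\nabla\tilde{\mathcal L}=\tilde T-\tilde c$. The maps $T$ and $\tilde T$ are odd because logistic regression is symmetric.

Let $\dim V\ge2$. On the given arc, both gradients are multiples of $\theta^\lambda$. Applying Lemma 8 to their $2\times2$ minors gives

$$(\tilde T-\tilde c)\wedge(T-c)=0\quad\text{on }V.$$

Evaluating at the origin shows that $\tilde c=\kappa c$ for some real $\kappa$. Separating even and odd parts then gives

$$(\tilde T-\kappa T)\wedge T=0,\qquad(\tilde T-\kappa T)\wedge c=0.$$

So $\tilde T=\kappa T$ wherever $T$ and $c$ are linearly independent.

By (4), $T$ maps $V$ to $V$. Its derivative is the Hessian of $\mathcal L$, which is positive definite on $V\subseteq\operatorname{span}\{x_i\}$. Thus $T$ is a local diffeomorphism of $V$, and the preimage of the line $\mathbb{R}c$ is nowhere dense. By continuity, $\nabla\tilde{\mathcal L}=\kappa\nabla\mathcal L$ on all of $V$. Comparing (1) for the two datasets gives $\varphi(\lambda)=\kappa\lambda$, so $\kappa>0$. It also shows that $\theta^\lambda$ minimizes $\tilde{\mathcal L}/\kappa+\lambda\|\cdot\|^2$ for every $\lambda$. The size bound follows from Theorem 1.

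If $\dim V=1$, every $\theta^\lambda$ is a positive multiple of $c$. For the one-point dataset $\{(c,1,1)\}$ and any $t>0$, the model $tc$ solves (1) at ridge strength $1/\big(2t(1+e^{t\|c\|^2})\big)$. □

## B Proofs Deferred from Section 4.2

*Proof of Theorem 4.* Let $p_a$ and $m_a$ denote the features and weights of $\operatorname{core}(\mathcal D)$. The $p_a$ span $V$, since $V\subseteq\operatorname{span}\{x_i\}$. The dataset $\mathcal D_*$ consists of the core points in visible blocks. For each feature $z$ of $\mathcal E$ we have $\Pi_Vz\in V_*$, so $\mathcal E_*=\mathcal E|V$.

*Sufficiency.* The regularized objective of the core splits into independent problems on the spans of the blocks. So the path of $\mathcal D_*$ is $\Pi_{V_*}\theta^\lambda$, and the visible core has the original tuning curve.

Rescaling a block by $\alpha$ replaces its regularized objective $J(\theta)$ by $\alpha^{-2}J(\alpha\theta)$. This divides the corresponding component of the model by $\alpha$, and leaves every validation prediction unchanged. Isometries and equivalences also preserve the curve.

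*Necessity.* Let $(\tilde{\mathcal D},\tilde{\mathcal E})$ be a TD. Form a joint training set in $\mathbb{R}^d\oplus\mathbb{R}^{\tilde d}$ with features $(x_i,0)$ and $(0,\tilde x_j)$, keeping all labels and weights. Its path is $(\theta^\lambda,\tilde\theta^\lambda)$. Let $W$ be the span of this path. It projects onto both $V$ and $\tilde V$.

For $z\in V$ and $\tilde z\in\tilde V$, write $Az=\tilde z$ if

$$z\cdot\theta=\tilde z\cdot\tilde\theta\quad\text{for all }(\theta,\tilde\theta)\in W.$$

Since both projections are onto, each of $z$ and $\tilde z$ determines the other. So $A$ is a linear bijection from a subspace of $V$ to a subspace of $\tilde V$. For the same reason, vectors of $V$ that are nonzero and distinct up to sign define forms on $W$ with the same properties, and likewise for $\tilde V$.

*Step 1: the validation points match.* The function $\mathcal L_{\mathcal E}(\theta)-\mathcal L_{\tilde{\mathcal E}}(\tilde\theta)$ is tame on $W$ and vanishes on the joint path. By Lemma 8,

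$$\mathcal L_{\mathcal E_*}(\theta)=\mathcal L_{\tilde{\mathcal E}_*}(\tilde\theta)\quad\text{on }W.$$

By Lemma 7, the terms involving $\ell$ on the two sides pair off with equal weights, and then the linear terms agree as well. Thus $A$ is defined on every feature of $\mathcal E_*$ and carries $\mathcal E_*$ to a dataset equivalent to $\tilde{\mathcal E}_*$.

*Step 2: the matching spreads to the training points.* By (4) for the joint dataset, $(\nabla\mathcal L_{\mathcal D}(\theta),\nabla\mathcal L_{\tilde{\mathcal D}}(\tilde\theta))\in W$ whenever $(\theta,\tilde\theta)\in W$. For every $z$ in the domain of $A$, we therefore have $z\cdot\nabla\mathcal L_{\mathcal D}(\theta)=Az\cdot\nabla\mathcal L_{\tilde{\mathcal D}}(\tilde\theta)$ on $W$. In terms of the cores, this reads

$$\sum_am_a\,(z\cdot p_a)\,\tau(p_a\cdot\theta)-z\cdot c=\sum_k\tilde m_k\,(Az\cdot\tilde p_k)\,\tau(\tilde p_k\cdot\tilde\theta)-Az\cdot\tilde c. \tag{6}$$

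Call $p_a$ *matched* if $Ap_a$ is defined and equals some $\tilde p_k$ up to sign. In that case we flip and renumber so that $Ap_a=\tilde p_a$. Applying Lemma 7 to (6) has three consequences, for every $z$ in the domain of $A$:

- Every $p_a$ with $z\cdot p_a\ne0$ is matched.
- The constant terms agree, so $z\cdot c=Az\cdot\tilde c$.
- For every matched $p_a$,

$$m_a\,(z\cdot p_a)=\tilde m_a\,(Az\cdot Ap_a). \tag{7}$$

A core feature is visible exactly when it can be reached from a feature of $\mathcal E_*$ by a chain of core features with consecutive inner products nonzero. By Step 1 and induction along such chains, every visible $p_a$ is matched. By (7), the image of a chain is again a chain, so $\tilde p_a$ is visible too. Exchanging the roles of the two pairs shows that $A$ gives a bijection between their visible core features. In particular, $AV_*=\tilde V_*$.

*Step 3: the map is a similarity on each block.* For visible $p_a$, put $\rho_a=m_a/\tilde m_a$. Applying (7) to two visible features, in both orders, gives

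$$Ap_a\cdot Ap_{a'}=\rho_a\,p_a\cdot p_{a'}=\rho_{a'}\,p_a\cdot p_{a'}.$$

So $\rho$ is constant on each block. On $V_*$, the map $A$ therefore multiplies the span of each block by $\alpha=\sqrt\rho$ and then applies an isometry. The weights $\tilde m_a=m_a/\alpha^2$ are those prescribed by the rescaling.

It remains to compare the linear terms of the training losses. Let $\mathcal D'$ have features $Ap_a$, weights $\tilde m_a$, and the labels of $\mathcal D_*$. For $z\in V_*$, equation (7) and the equality of constant terms give

$$Az\cdot c_{\mathcal D'}=z\cdot c_{\mathcal D_*}=z\cdot c=Az\cdot\tilde c=Az\cdot c_{\tilde{\mathcal D}_*}.$$

Both $c_{\mathcal D'}$ and $c_{\tilde{\mathcal D}_*}$ lie in $\tilde V_*=AV_*$, so they are equal, and $\mathcal D'\simeq\tilde{\mathcal D}_*$. Together with Step 1, this proves the classification. The three bounds follow because passing to the visible core never increases the sizes or the dimension. □

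*Proof of Corollary 5.* The quantities $c\cdot x_i$, $c\cdot(x_i\pm x_j)$ and $x_i\cdot x_j$, for $i\ne j$, are nonzero polynomials in the features. For almost all features they are all nonzero, the $x_i$ span $\mathbb{R}^d$, and the validation features are nonzero and distinct up to sign.

In that case every point forms its own class in $\mathcal D|U_0$, so $V=U_1=\mathbb{R}^d$ by Theorem 2. There is one block, it is visible, and $(\mathcal D_*,\mathcal E_*)=(\mathcal D,\mathcal E)$. Theorem 4 gives the size bounds.

Suppose now that a TD has exactly the original sizes. Then no point of $\tilde{\mathcal D}$ is merged or discarded in its core, and all its blocks are visible. By Theorem 2, $\tilde V$ contains every $\tilde x_j$, so $\tilde{\mathcal D}_*=\tilde{\mathcal D}$ and $\tilde V_*=\operatorname{span}\{\tilde x_j\}$. Theorem 4 now supplies the similarity. Here, as in the definition of the visible core, validation features are taken modulo components orthogonal to all training features, since these never affect a prediction. □

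*Proof of Corollary 6.* By (1), $\frac{d}{d\lambda}\mathcal L(\theta^\lambda)=-\lambda\frac{d}{d\lambda}\|\theta^\lambda\|^2$. Both $\mathcal L(\theta^\lambda)$ and $\|\theta^\lambda\|$ vanish as $\lambda\to\infty$, so statements 1 and 2 are equivalent. Statement 3 implies statement 2 because a dataset and its core have the same path.

Statement 1 says that $(\tilde{\mathcal D},\tilde{\mathcal D})$ is a TD of $(\mathcal D,\mathcal D)$. In these pairs every block is visible, and both members of the visible core equal the core. By Theorem 4, the point $Ap_a$ has weight $m_a$ as a validation point and weight $m_a/\alpha^2$ as a training point. Hence $\alpha=1$ on every block, which is statement 3.

For $\mathcal D_\Gamma$ we have $x_j\cdot c=(n+\deg j)/2>0$, so no point is discarded and no flips are needed. Also, $x_j\cdot S_C$ is the number of neighbors of $j$ in $C$, plus $n$ if $j\in C$. So (2) is ordinary color refinement, started from the degrees.

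For the final classes, let $B_{CC'}$ be the number of neighbors in $C'$ of a vertex in $C$. Since $S_C\in V$, the core has features $p_C=S_C/|C|$, weights $|C|$, labels $1$, and inner products

$$p_C\cdot p_{C'}=\frac{B_{CC'}+n\,\mathbf 1[C=C']}{|C'|}.$$

An isometry as in statement 3 sends $c$ to $\tilde c$. It cannot match features with opposite signs, because $p_C\cdot c>0$ in both cores. Statement 3 therefore holds exactly when the two graphs have the same class sizes and the same matrix $B$, up to relabeling the classes. This is the standard criterion for indistinguishability by color refinement [13]. □
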